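\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\title{\Large\bf Stochastic Feedforward Neural Networks:\\
Universal Approximators of Asymptotically Minimal Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study how large a sigmoid stochastic feedforward network has to be in order to approximate all Markov kernels with $d$ binary inputs and $s$ binary outputs. These kernels form a polytope of dimension $D=2^d(2^s-1)$, so a network of width $w$ needs about $D/w^2$ layers or more. The construction of Merkh and Mont\'ufar has width at least $d+s$ and at least $D/(2w)$ layers. We show that the parameter counting bound is asymptotically attained, including its leading constant: for every $w\geq\max\{d,s\}+1$, the minimal depth is $(1+O(w^{-1/2}))D/w^2+O(1)$. When $d=s\geq2$, no smaller width is sufficient at any depth. The same method shows that the minimal depth of a universal deep belief network of width $s$ is asymptotic to $2^s/s^2$. The minimal number of hidden units is $(2+o(1))\sqrt D$, whereas a single hidden layer needs a number of order $D/(d+1)$. The networks that we construct represent every strictly positive kernel exactly, with finite weights.
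\end{abstract}

\section{Introduction}

A stochastic feedforward network assigns to each input a probability distribution over the outputs. With $d$ input bits and $s$ output bits, such assignments have
\[
D:=2^d(2^s-1)
\]
degrees of freedom, and a network that approximates all of them needs at least $D$ parameters. This work asks whether that necessary condition is essentially sufficient, and for which shapes of the network.

Existing constructions move probability mass between the states of a layer, and each unit controls one or two of the transferred amounts. A layer of width $w$ then accounts for $O(w)$ degrees of freedom, although it has $w^2$ weights. In a narrow network it is not obvious that one can do better, since nearly all units are needed just to remember the input, or the output generated so far. We show that a layer can keep this information and still use almost every weight for a separate degree of freedom. The main results are the following; all implied constants are absolute.

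\begin{itemize}
\item \textit{For every $w\geq\max\{d,s\}+1$, the least number of hidden layers of width $w$ in a universal approximator of Markov kernels is}
\[
\big(1+O(w^{-1/2})\big)\frac{D}{w^2}+O(1).
\]
\textit{Without inputs this also holds for $w=s$. If $d=s\geq2$, then width $\max\{d,s\}$ is insufficient at any depth.}

\item \textit{The least number of hidden units in a universal approximator is $2\sqrt D+O(D^{1/3})$. With a single hidden layer and $d\geq1$ it is $\Theta(D/d)$.}

\item \textit{The networks attaining these bounds represent all strictly positive kernels exactly, with finite weights and biases.}
\end{itemize}

Section~\ref{sec:previous} reviews earlier results, and Section~\ref{sec:setting} introduces the models and two known tools. Sections~\ref{sec:shallow} and~\ref{sec:shallowproof} treat shallow networks. The main theorems are stated in Section~\ref{sec:deep}, and the networks are constructed in Section~\ref{sec:deepproof}. All lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} lists what remains open.

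\section{Overview of Previous Works and Results}
\label{sec:previous}

Narrow networks were first studied without inputs. \citet{SH} introduced probability mass sharing and proved that deep belief networks of width $s+1$ and depth about $3\cdot2^s$ are universal approximators. For special values of $s$, \citet{LB} obtained width $s$ and depth about $2^s/s$, and \citet{MA} obtained depth about $2^s/(2s)$. The latter work records the counting lower bound $(2^s-1-s)/(s(s+1))$ and leaves the minimal depth open.

The closest work to ours is that of \citet{MM}, who treat Markov kernels. Their Theorem~13 states that, for $s=2^{b-1}+b$ and $0\leq j\leq d$, a network with $2^{d-j}(2^{s-b}+2^b-1)$ hidden layers of width $w=2^j(s+d-j)$ is a universal approximator. These networks have $w\geq d+s$ and, since $2^b\leq2s$, at least $D/(2w)$ layers and $D/2$ hidden units. For one hidden layer and $s\geq2$ they show, following \citet{M15}, that $2^d(2^{s-1}-1)$ units suffice. They ask whether there are narrower universal approximators, whether there are some with fewer units, and whether finite weights suffice for kernels with entries bounded away from zero. We are not aware of later improvements of these size bounds.

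Recently \citet{Smirnov} used Brouwer's fixed point theorem to prove that the architecture of Sutskever and Hinton represents every strictly positive distribution exactly. Our passage from approximation to exact representation is his argument, applied to kernels and to smaller networks.

Square-root savings in the number of units are classical for deterministic networks. They occur in the synthesis of threshold circuits \citep{Nech,Lup} and in the memorization of finite data sets by networks with real-valued units \citep{Huang,YSJ}. From this literature we take the idea of using a weight matrix as a table, with one part of the input selecting a row and another part selecting a column. Our contribution is to operate such tables with binary stochastic units, using almost all weights of almost all layers, when the layers have only one unit more than the input or the output.

\section{Markov Kernels and Stochastic Networks}
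\label{sec:setting}

\subsection*{Kernels and Networks}

Throughout, $d\geq0$ and $s\geq1$; note that $D\leq2^{d+s}\leq2D$. Let $\Delta_{d,s}$ be the polytope of row-stochastic matrices $P(y|x)$ with rows $x\in\{0,1\}^d$ and columns $y\in\{0,1\}^s$. Let $\Delta^+_{d,s}$ consist of those with positive entries, and $\Delta^\epsilon_{d,s}$ of those with entries at least $\epsilon>0$. We identify binary strings with integers when convenient. A \emph{face} $F$ of a cube $\{0,1\}^n$ is obtained by fixing some coordinates. The Hamming distance $\dist(h,F)$ is an affine function of $h\in\{0,1\}^n$ with integer coefficients.

A network has an input layer of size $d$, hidden layers of sizes $m_1,\dots,m_L$, and an output layer of size $s$. Given the state $h$ of a layer, the units of the next layer are independent, and each takes the value $1$ with probability $\sigma(f(h))$. Here $\sigma(t)=1/(1+e^{-t})$, and $f$ is an affine function whose coefficients are the weights and bias of the unit. There are no other connections. Let $F_{d,m_1,\dots,m_L,s}\subseteq\Delta^+_{d,s}$ be the set of input-output kernels obtained as the parameters vary. The architecture is a \emph{universal approximator} if this set is dense in $\Delta_{d,s}$. We call it \emph{exact} if this set equals $\Delta^+_{d,s}$. Exact architectures are universal approximators.

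\subsection*{Limit Units and Exact Representation}

A \emph{limit unit} is a pair $(A,\ell)$ of affine functions of the previous layer, where $A$ has integer coefficients. It takes the value $1$ with probability
\[
\lim_{\lambda\to\infty}\sigma\big(\lambda A(h)+\ell(h)\big)=
\begin{cases}
1,&A(h)>0,\\
\sigma(\ell(h)),&A(h)=0,\\
0,&A(h)<0.
\end{cases}
\]
The unit $(0,\ell)$ is a \emph{coin} with logit $\ell$. For an integer affine function $f$, the unit $(2f+1,0)$ is a \emph{threshold}; it computes the indicator $[f\geq0]$. Constants, copies, disjunctions and indicators of faces are thresholds.

A \emph{scheme} for an architecture assigns to each $P\in\Delta^+_{d,s}$ a network of limit units $(A,\ell_P)$ with that architecture and with kernel $P$, such that the functions $A$ do not depend on $P$ and the coefficients of the $\ell_P$ are continuous in $P$. The next lemma follows \citet{Smirnov}.

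\begin{lemma}\label{lem:exact}
An architecture that has a scheme is exact. More precisely, let $U$ be the number of non-input units, let $\Lambda$ bound $|\ell_P(h)|$ over all units, all states $h$ and all $P\in\Delta^{\epsilon/2}_{d,s}$, and put $\lambda=\Lambda+\log(2U/\epsilon)$. For every $P^*\in\Delta^\epsilon_{d,s}$ there is a $P\in\Delta^{\epsilon/2}_{d,s}$ such that the sigmoid network with affine functions $\lambda A+\ell_P$ has kernel $P^*$.
\end{lemma}

\begin{proof}
A finite $\Lambda$ exists by compactness. For $P\in\Delta^{\epsilon/2}_{d,s}$ let $\Phi(P)$ be the kernel of this sigmoid network; it is continuous in $P$. Since $A$ is integer valued, the activation probabilities of a sigmoid unit and of its limit unit differ by at most $e^{\Lambda-\lambda}=\epsilon/(2U)$ at every state. Coupling the two networks unit by unit gives $\|\Phi(P)-P\|_\infty\leq\epsilon/2$, where the norm is the largest absolute entry.

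Let $\mathcal B$ be the set of real matrices with unit row sums and $\|P-P^*\|_\infty\leq\epsilon/2$. It is a compact convex subset of $\Delta^{\epsilon/2}_{d,s}$, and $P\mapsto P^*+P-\Phi(P)$ maps it continuously into itself. By Brouwer's theorem there is a fixed point, and there $\Phi(P)=P^*$.
\end{proof}

\subsection*{Sampling with Independent Bits}

The second tool is due to \citet{M15}; see also \citet[Lemma~9 and Proposition~10]{MM}. For a strictly positive distribution $p$ on $\{0,\dots,q\}$ put
\[
\theta_v(p):=\log\frac{p_v}{p_0+\dots+p_{v-1}},\qquad v=1,\dots,q .
\]

\begin{lemma}\label{lem:last}
\emph{(a)} Let $z_1,\dots,z_q$ be independent bits with logits $\theta_v(p)$. The largest $v$ with $z_v=1$, taken to be $0$ if there is none, has distribution $p$.

\emph{(b)} Give the units $z_1,\dots,z_m$ of a layer labels $y^1,\dots,y^m\in\{0,1\}^s$. A layer of $s$ thresholds can output the label of the last active unit, and $0$ if no unit is active.
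\end{lemma}

\begin{proof}
(a) With $S_v=p_0+\dots+p_v$, the probability of $v$ is $(p_v/S_v)\prod_{u>v}S_{u-1}/S_u=p_v$.
(b) Let the $i$-th output be $[\sum_j2^j(2y^j_i-1)z_j-1\geq0]$. The last nonzero term of the sum determines the sign.
\end{proof}

\section{Results for Shallow Networks}
\label{sec:shallow}

\begin{theorem}\label{thm:shallow}
A network with one hidden layer of $m\geq2^{d+s+2}/(d+2)$ units is exact. Conversely, if a network with one hidden layer of $m$ units is a universal approximator, then
\[
m\geq\max\Big\{\frac{2^d(2^{s-1}-1)}{d+1},\ \frac{D-s}{d+s+1}\Big\}.
\]
\end{theorem}

The second term of the maximum is the known counting bound. Using it for $s=1$ and the first term for $s\geq2$, we see that the minimal size is $\Theta(D/d)$, uniformly in $d,s\geq1$. In particular, shallow networks stay far from the counting bound when $s$ is much larger than $d$. For $d=0$, the theorem shows that the sufficient size $2^{s-1}-1$ of \citet[Proposition~5]{MM} is minimal for every $s$.

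\section{Proofs for Shallow Networks}
\label{sec:shallowproof}

We let each hidden unit serve the leaves of a star in the input cube. Stars were used for a similar purpose in conditional restricted Boltzmann machines by \citet{MAG}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:shallow}]
Let $k$ be maximal with $n:=2^k-1\leq d$, so that $2^{k+1}\geq d+2$. The balls of radius one around the words of the Hamming code partition $\{0,1\}^n$. Hence $\{0,1\}^d$ is partitioned into $2^{d-k}$ stars $\{c,c^1,\dots,c^n\}$, where $c^i$ is $c$ with the $i$-th bit flipped. For each star we use the following hidden units, in this order.
\begin{enumerate}
\item For $v=1,\dots,2^s-1$, a unit with label $v$ and
\[
A=1-\sum_{i\leq n}|x_i-c_i|-2\sum_{i>n}|x_i-c_i|,\qquad
\ell=\sum_{i\leq n}\theta_v\big(P(\cdot|c^i)\big)\,|x_i-c_i| .
\]
\item The threshold $[x=c]$, with label $0$.
\item For $v=1,\dots,2^s-1$, a unit with label $v$, $A=-\dist(x,c)$ and $\ell=\theta_v(P(\cdot|c))$.
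\end{enumerate}
The output layer is that of Lemma~\ref{lem:last}(b). Only the units of the star containing $x$ can be active. If $x=c^i$, the first group consists of coins with logits $\theta_v(P(\cdot|x))$ and the other units are off. If $x=c$, the unit with label $0$ overrides the first group, and the third group consists of coins with these logits. In both cases the output has distribution $P(\cdot|x)$ by Lemma~\ref{lem:last}(a). This is a scheme with $2^{d-k}(2^{s+1}-1)\leq2^{d+s+2}/(d+2)$ hidden units, and Lemma~\ref{lem:exact} applies. Any further units get zero outgoing weights.
\end{proof}

\section{Results for Deep Networks}
\label{sec:deep}

The following is our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Suppose that $w\geq\max\{d,s\}+1$, or that $d=0$ and $w=s\geq2$. The network with $L$ hidden layers of width $w$ is exact whenever
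\begin{equation}\label{eq:main}
L\geq\Big(1+\frac{C}{\sqrt w}\Big)\frac{D}{w^2}+C .
\end{equation}
If $w^3\leq D$, it is also exact whenever
\begin{equation}\label{eq:narrow}
L\geq\Big(1+\frac{C\log w}{w}\Big)\frac{D}{w^2}.
\end{equation}
It is not a universal approximator if $L<\dfrac{D}{w(w+1)}-1$.
\end{theorem}

An explicit bound is given in \eqref{eq:explicit} below. The condition on $w$ cannot be weakened when $d=s\geq2$, by Proposition~\ref{prop:prime}.

A deep belief network is a network as above whose first layer is sampled from a restricted Boltzmann machine. When the machine has zero weights, that layer can have any strictly positive product distribution. Thus the case $d=0$ applies to deep belief networks at the cost of one more layer. Together with the counting bound quoted in Section~\ref{sec:previous}, it shows that the minimal depth of a universal deep belief network with $s$ units in every layer is
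\[
\Big(1+O\Big(\frac{\log s}{s}\Big)\Big)\frac{2^s}{s^2}.
\]

\subsection*{Parameter and Unit Count}

If $d+s\to\infty$ and $w=o(\sqrt D)$, the smallest networks in Theorem~\ref{thm:main} have $(1+o(1))D$ parameters. This counts every weight and bias of the fully connected architecture, whether or not it depends on the target. For $w$ of order $\sqrt D$ the theorem gives bounded depth and $O(\sqrt D)$ units. With layers of unequal sizes we can determine the constant.

\begin{theorem}\label{thm:units}
There is an exact architecture with $O(1)$ hidden layers and at most $2\sqrt D+O(D^{1/3})$ hidden units. Every universal approximator has at least $2\sqrt D-d-s-2$ hidden units.
\end{theorem}

\subsection*{Representation with Finite Weights and Biases}

For targets in $\Delta^\epsilon_{d,s}$ and bounded parameters, \citet[Theorem~14]{MM} bound the approximation error. With a larger parameter bound, still logarithmic in $1/\epsilon$, the error can be made zero.

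\begin{theorem}\label{thm:weights}
Under either sufficient condition of Theorem~\ref{thm:main}, every kernel in $\Delta^\epsilon_{d,s}$ is represented exactly with weights and biases of absolute value $O(w^5\log(L/\epsilon))$.
\end{theorem}

\section{Proofs for Deep Networks}
\label{sec:deepproof}

We regard the successive hidden layers as a Markov chain on $\{0,1\}^w$. The proof has three steps. First, we show that a layer can compute on a face of the cube while fixing all states outside it. Second, we implement kernels on $O(\log w)$ bits at a rate of almost $w^2$ degrees of freedom per layer. Third, we cut the target into such small kernels and process them one after another in a face of codimension $O(\log w)$. This face contains only a fraction $O(w^{-3})$ of the states, so it is cheap to vacate, but almost all coordinates are free in it.

\subsection{Local Layers and Probability Mass Sharing}

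A layer from $\{0,1\}^w$ to $\{0,1\}^w$ is \emph{local} if each unit $i$ is of one of two kinds. Either it copies $h_i$; or there is a face $F_i$ on which $h_i$ is constant, such that the unit acts as a threshold or a coin on $F_i$ and copies $h_i$ outside $F_i$. The next lemma extends to arbitrary faces a device that \citet[Theorem~2]{LB} use for edges.

\begin{lemma}\label{lem:local}
Every unit of a local layer is a limit unit.
\end{lemma}

\begin{proof}
Suppose that $h_i=c$ on $F_i$ and that the unit acts there as $(A,\ell)$. Let $M=1+\max_h|A(h)|$ and
\begin{equation}\label{eq:mask}
A'(h)=A(h)+M\Big((w+1)(h_i-c)+(2c-1)\dist(h,F_i)\Big).
\end{equation}
The large bracket vanishes on $F_i$. Outside $F_i$ we have $1\leq\dist(h,F_i)\leq w$, so the bracket is at least $1$ if $h_i=1$ and at most $-1$ if $h_i=0$. Hence $(A',\ell)$ is the required unit.
\end{proof}

Two operations will be used repeatedly.
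\begin{itemize}
\item \emph{Overwriting.} One local layer can set any chosen coordinates $h_i$ to constants $c_i$ for the states in a face $F$, and fix all states outside $F$. Use the constant $c_i$ on $F_i=F\cap\{h_i=1-c_i\}$, or copy if this set is empty.
\item \emph{Restriction.} A local layer on the free coordinates of a face $\Omega$ extends to a local layer on the whole cube that preserves $\Omega$ and fixes all states outside it. Regard each $F_i$ as a face of $\Omega$, and copy the coordinates that are fixed in $\Omega$.
\end{itemize}

The following form of probability mass sharing \citep{SH} will handle a negligible part of the target.

\begin{lemma}\label{lem:share}
Let $v,v'$ be adjacent vertices of $\{0,1\}^w$, and let $p$ be a distribution with support of size $r$. There are $2r-1$ local layers that send $v$ to a state with distribution $p$ and fix every state other than $v,v'$.
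\end{lemma}

\begin{proof}
List the support as $t_1,\dots,t_r$, placing those of $v',v$ that belong to it at the end, in this order. For each $i<r$ use two layers. In the first, a coin on the face $\{v\}$ sends $v$ to $v'$ with probability $p(t_i)/(p(t_i)+\dots+p(t_r))$. The second overwrites $v'$ by $t_i$. A last layer overwrites $v$ by $t_r$. Then $t_i$ receives mass $p(t_i)$, and by the choice of order this mass is not moved again.
\end{proof}

\subsection{Sampling from a Table}

A \emph{register} is a set of coordinates, and it is \emph{blank} if they are all zero. Distinct registers are disjoint. A local layer can write the value of a threshold into a blank coordinate $i$, using the face $\{h_i=0\}$.

\begin{lemma}\label{lem:divide}
Consider a blank register $z$ of $m$ bits and a blank register of $\lceil\log_2m\rceil$ bits. Let $f$ be an integer affine function of the remaining coordinates, and let $R$ be a positive integer. There are three local layers that, whenever $0\leq f<mR$, write $\lfloor f/R\rfloor$ in binary into the second register and leave everything else as it was.
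\end{lemma}

\begin{proof}
First write $z_i=[f\geq iR]$ for $1\leq i<m$. If $\phi(i)$ denotes a given binary digit of $i$, then $\phi(\lfloor f/R\rfloor)=\sum_i(\phi(i)-\phi(i-1))z_i$. So each digit of the quotient is a threshold of $z$, and the second layer writes them all. The third layer erases $z$.
\end{proof}

The next lemma uses $Km^2$ arbitrary real numbers in $K+2$ layers. It is the source of the leading constant in Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:table}
Let $\tau_{k,j,i}$, with $0\leq k<K$ and $0\leq i,j<m$, be real numbers. Consider two registers holding numbers $k<K$ and $j<m$ in binary, a blank register $z=(z_0,\dots,z_{m-1})$, and a blank bit $\zeta$. There are $K+2$ local layers, changing only $z$ and $\zeta$, after which the $z_i$ are independent given $(k,j)$, with $\Pr(z_i=1)=\sigma(\tau_{k,j,i})$.
\end{lemma}

\begin{proof}
The first layer writes $z_i=[j=i]$. Next comes one layer for each $\kappa=0,\dots,K-1$, in which
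\begin{align*}
&z_i\text{ is a coin with logit }\sum_{j'\neq i}\tau_{\kappa,j',i}\,z_{j'}
&&\text{on the face }\{k=\kappa,\ z_i=0\},\\
&\zeta\text{ is a coin with logit }\sum_{j'}\tau_{\kappa,j',j'}\,z_{j'}
&&\text{on the face }\{k=\kappa,\ \zeta=0\}.
\end{align*}
Of these $K$ layers, only the one with $\kappa=k$ changes the state. When it is reached, $z$ has a single one, in position $j$. Thus the $z_i$ with $i\neq j$ become independent bits with logits $\tau_{k,j,i}$, the bit $\zeta$ becomes an independent bit with logit $\tau_{k,j,j}$, and $z_j$ stays equal to one. In the last layer each $z_i$ takes the value of $\zeta$ on the face $\{j=i,\ z_i=1\}$.
\end{proof}

\begin{proposition}\label{prop:small}
Let $a\geq0$ and $b,\beta,m_0\geq1$ be integers, put $\mu=m_0-2^\beta$, and assume $2^{a+b}\leq\mu^3$. Let $Q\in\Delta^+_{a,b}$. On $a+b+m_0+3\lceil\log_2m_0\rceil+1$ coordinates there is a sequence of at most
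\[
\frac{2^a(2^b-1)}{\mu^2}+15\Big\lceil\frac b\beta\Big\rceil
\]
local layers that sends $(x,0,0)$ to $(x,y,0)$ with $y\sim Q(\cdot|x)$, for every $x\in\{0,1\}^a$.
\end{proposition}

\begin{proof}
The first $a+b$ coordinates form the data register. The others form a register $z$ of $m_0$ bits, three index registers, and a bit $\zeta$. We generate $y$ in $\lceil b/\beta\rceil$ stages. At the start of a stage, the first $r$ data bits hold $x$ and the part of $y$ generated so far, and all other coordinates are blank. Read these $r$ bits as an integer $u<2^r$. The stage generates the next $\beta'=\min\{\beta,a+b-r\}$ bits. Put $q=2^{\beta'}-1$, and let $p^u$ be their conditional distribution under $Q$, viewed as a distribution on $\{0,\dots,q\}$.

Put $T=\lfloor m_0/q\rfloor$ and $m=Tq\geq\mu$. We use $m$ of the bits of $z$ and index them by pairs $(t',v)$ with $0\leq t'<T$ and $1\leq v\leq q$. Write
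\[
u=kmT+jT+t,\qquad 0\leq j<m,\quad0\leq t<T,\quad
0\leq k<K:=\Big\lceil\frac{2^rq}{m^2}\Big\rceil .
\]
Since $2^rq\leq2^{a+b}\leq m^3$, we have $K\leq m$. The stage consists of the following layers.
\begin{enumerate}
\item Write $k,j,t$ into the index registers by Lemma~\ref{lem:divide}, with $(f,R)$ equal to $(u,mT)$, $(u-kmT,T)$ and $(u-kmT-jT,1)$ in turn. This takes nine layers.
\item Apply Lemma~\ref{lem:table} with $\tau_{k,j,(t',v)}=\theta_v(p^{u'})$, where $u'=kmT+jT+t'$, and with entry $0$ if $u'\geq2^r$. After these $K+2$ layers, the bits $z_{t,1},\dots,z_{t,q}$ are independent with logits $\theta_v(p^u)$.
\item On the face $\{z_{t',v}=1\}$, let $z_{t',v}$ become the indicator of the face
\[
\{t=t',\ z_{t',v'}=0\text{ for all }v'>v\}.
\]
One layer does this for all $(t',v)$. It erases all of $z$ except the last active bit among $z_{t,1},\dots,z_{t,q}$, if there is one.
\item Write into the $i$-th new data bit the disjunction of those $z_{t',v}$ for which the $i$-th binary digit of $v$ is one. By Lemma~\ref{lem:last}(a), the new bits have joint distribution $p^u$.
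\item Erase $z$, $\zeta$ and the index registers.
\end{enumerate}
The stage has $K+14\leq2^rq/\mu^2+15$ layers. The numbers $2^rq=2^{r+\beta'}-2^r$ sum over all stages to $2^a(2^b-1)$. By the chain rule, $y\sim Q(\cdot|x)$.
\end{proof}

\subsection{Universal Approximation}

We now prove the upper bounds of Theorem~\ref{thm:main}. Fix $P\in\Delta^+_{d,s}$. In the construction, the faces, the thresholds and the number of layers do not depend on $P$. Every coefficient of the logit of a coin is zero or of the form
\begin{equation}\label{eq:logits}
\log\frac{P(S|x)}{P(S'|x)},\qquad\emptyset\neq S,S'\subseteq\{0,1\}^s .
\end{equation}
By Lemma~\ref{lem:local} the construction is therefore a scheme, and by Lemma~\ref{lem:exact} the architecture is exact. Copying layers can be added to reach any greater depth. We first treat $w\geq\max\{d,s\}+1$.

\subsubsection*{The First Layer and the Output Layer}

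Number the coordinates $0,\dots,w-1$, and choose sets $X,Y\subseteq\{1,\dots,w-1\}$ of sizes $d$ and $s$. They may overlap. The \emph{input state} $\iota(x)$ has $x$ on $X$ and zeros elsewhere. The \emph{output state} $o(y)$ has $h_0=1$, $y$ on $Y$, and zeros elsewhere. Coordinate $0$ distinguishes the two kinds of states. The first hidden layer writes $\iota(x)$, and the output layer copies the coordinates in $Y$. It remains to send each $\iota(x)$ to $o(y)$, with $y\sim P(\cdot|x)$, by local layers.

\subsubsection*{Vacating a Face}

Let $E$ be a face consisting of input states. At the start of the network we can process all inputs in $E$ with at most $|E|(2^{s+1}-1)$ layers, as follows. List $E$ as a Gray code $v_1,v_2,\dots$, so that consecutive states are adjacent, and let $v_0$ be $v_1$ with coordinate $0$ flipped. For $i=1,2,\dots$ apply Lemma~\ref{lem:share} with $v=v_i$, $v'=v_{i-1}$, and the distribution on output states that $P$ prescribes for $v_i$.

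When the $i$-th application begins, $v_{i-1}$ has probability zero for every input. For $i=1$ this holds because the chain is still in an input state, and for $i>1$ because $v_{i-1}$ has just been vacated. Hence no other input state and no previously generated output is disturbed.

Taking for $E$ the set of all input states gives an exact network with at most $2^{d+s+1}\leq4D$ hidden layers. For $w<256$ this proves \eqref{eq:main} and \eqref{eq:narrow} with a suitable $C$. From now on let $w\geq256$.

\subsubsection*{The Hidden Layers}

Fix an integer $\beta$ with $1\leq\beta\leq\frac12\log_2w$, and put
\[
\nu=\lceil\log_2w\rceil,\qquad g=3(\nu-2),\qquad m_0=w-9\nu,\qquad\mu=m_0-2^\beta .
\]
Since $9(\log_2w+1)+\sqrt w\leq w/2$ for $w\geq256$, we have $\mu\geq w/2$ and
\begin{equation}\label{eq:g}
w^3/64\leq2^g\leq(w/2)^3\leq\mu^3 .
\end{equation}
Let $b=\min\{s,g\}$ and $a=\min\{d,g-b\}$. Then $a+b=\min\{d+s,g\}$, and $b<s$ implies $a=0$. Choose pairwise disjoint sets $X_0,Y_0,G\subseteq\{1,\dots,w-1\}$ of sizes $a,b,g$, and choose the sets $X,Y$ above so that $X\supseteq X_0$ and $Y\supseteq Y_0$. The \emph{workspace} is the face
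\[
\Omega=\{h: h_0=0,\ h_i=1\text{ for all }i\in G\}.
\]
It has $w-1-g\geq g+m_0+3\nu+1$ free coordinates. By \eqref{eq:g}, we can therefore run the layers of Proposition~\ref{prop:small} restricted to $\Omega$, with input register $X_0$ and output register $Y_0$.

The workspace contains no output state. It contains no input state unless $G\subseteq X$, and in that case its input states form a face with $2^{d-g}$ vertices. We begin by vacating this face as described above. This takes at most $2^{d+s-g+1}$ layers.

Partition the input states into \emph{input blocks}, which are faces with free coordinates $X_0$. Each block is contained in $\Omega$ or disjoint from it, and only the latter remain to be processed. Partition the output states into faces $J_1,\dots,J_n$ with free coordinates $Y_0$, where $n=2^{s-b}$; we also view these as sets of outputs. For each remaining input block $I$ in turn, and for $i=1,\dots,n$, perform the following \emph{round}.
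\begin{enumerate}
\item On $I$, overwrite the coordinates in $G$ by ones and those outside $G\cup X_0$ by zeros. The resulting state lies in $\Omega$, and all its free coordinates outside $X_0$ are blank.
\item If $i=n$, skip this step. Otherwise $b<s$, so $a=0$ and $I$ is a single state $\iota(x)$, which step~1 has sent to a vertex $\omega\in\Omega$. Put
\[
\rho_i=\frac{P(J_i|x)}{P(J_i\cup\dots\cup J_n|x)} .
\]
A coin on $\{\omega\}$ sends $\omega$ to a fixed neighbor $\omega'\in\Omega$ with probability $1-\rho_i$. A second layer overwrites $\omega'$ by $\iota(x)$.
\item Run Proposition~\ref{prop:small}, restricted to $\Omega$, for the kernel $P(y|x)/P(J_i|x)$ with $\iota(x)\in I$ and $y\in J_i$. This is a kernel from the bits in $X_0$ to the bits in $Y_0$.
\item On $\Omega$, overwrite all coordinates outside $Y_0$ by their values on $J_i$.
\end{enumerate}

We claim that between rounds the chain with input $x$ is outside $\Omega$, and is either at $\iota(x)$ or at an output state. This holds before the first round. A round fixes all states outside $I\cup\Omega$, and in particular all output states. It sends $\iota(x)\in I$ back to itself with probability $1-\rho_i$, where $\rho_n=1$. Otherwise it sends it to $J_i$, with distribution $P(\cdot|x)$ conditioned on $J_i$. This proves the claim by induction. After the $n$ rounds for the block of $x$, the state $o(y)\in J_i$ has probability
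\[
(1-\rho_1)\cdots(1-\rho_{i-1})\,\rho_i\,\frac{P(y|x)}{P(J_i|x)}=P(y|x).
\]
So the network has kernel $P$.

\subsubsection*{The Number of Layers}

There are at most $2^{d+s-a-b}$ rounds, and each has at most $2^a(2^b-1)/\mu^2+15\lceil g/\beta\rceil+4$ layers. We have
\[
2^{d+s-a-b}\cdot2^a(2^b-1)=2^d(2^s-2^{s-b})\leq D .
\]
By \eqref{eq:g}, $2^{d+s-g}\leq128D/w^3$, and so $2^{d+s-a-b}\leq1+128D/w^3$. Including the first hidden layer and the layers that vacate $\Omega$, the number of hidden layers is at most
\begin{equation}\label{eq:explicit}
\frac{D}{(w-9\nu-2^\beta)^2}
+\Big(15\Big\lceil\frac g\beta\Big\rceil+6\Big)\Big(1+\frac{128D}{w^3}\Big).
\end{equation}
For $\beta=\lfloor\frac12\log_2w\rfloor$ we have $\lceil g/\beta\rceil\leq7$ and $9\nu+2^\beta=O(\sqrt w)$, which gives \eqref{eq:main}. For $\beta=1$ and $w^3\leq D$, the first term is $(1+O(\log w/w))D/w^2$ and the second is $O(D\log w/w^3)$, which gives \eqref{eq:narrow}.

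\subsubsection*{No Inputs and Width $s$}

Now let $d=0$ and $w=s\geq2$. The output layer copies the whole last hidden layer, so every state is an output state. For $s<256$, start at any vertex and apply Lemma~\ref{lem:share} once. For $s\geq256$, take $a=0$, $b=g$ and $Y_0,G,\Omega$ as before. This time we fill the workspace last.

Let $\Omega'=\{h:h_i=1\text{ for all }i\in G\}$, and let the first hidden layer write a vertex $v\in\Omega'\setminus\Omega$. Partition the complement of $\Omega'$ into faces $J_1,\dots,J_n$ with free coordinates $Y_0$. Perform the rounds with $I=\{v\}$, using step~2 in every round, with
\[
\rho_i=\frac{P(J_i)}{P(J_i\cup\dots\cup J_n\cup\Omega')}.
\]
As above, each $y\notin\Omega'$ then has probability $P(y)$, and the remaining mass $P(\Omega')$ is at $v$. Apply Lemma~\ref{lem:share} to $v$, a neighbor $v'\in\Omega'$, and $P$ conditioned on $\Omega'$. This takes fewer than $2^{s-g+1}$ layers and fixes all states outside $\Omega'$. The total is again at most \eqref{eq:explicit}. This completes the proof of the upper bounds in Theorem~\ref{thm:main}. \qed

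\subsection{The Number of Units}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:units}]
We construct a scheme in which only two layers are large. Put $n=d+s$, $B=2^{\lceil n/3\rceil}$, $\beta=\min\{s,\lceil n/3\rceil\}$, $q=2^\beta-1$ and $r=n-\beta$. Note that $n=O(B)$ and $B=O(D^{1/3})$.

If $\beta<s$, generate the first $s-\beta$ output bits by the scheme of Theorem~\ref{thm:main} with width $B+n$, and carry $x$ along in $d$ additional units per layer. Since $2^r\leq B^2$ in this case, this takes $O(1)$ layers. Whether or not $\beta<s$, we now have a layer holding an integer $u<2^r$ that encodes $x$ and the first $s-\beta$ output bits. Let $p^u$ be the conditional distribution of the last $\beta$ bits.

Put $R=\lceil\sqrt D\rceil$ and $T=\lceil2^r/R\rceil$, and write $u=tR+j$ with $0\leq j<R$ and $0\leq t<T$. Both $t$ and $j$ are less than $B^3$. Six applications of Lemma~\ref{lem:divide} with $m=B$ produce the base-$B$ digits of $t$ and then of $j$, by long division. Since $B$ is a power of two, this gives $t$ and $j$ in binary. So far we have used $O(B)$ units in $O(1)$ layers.

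The next layer has the $R$ units $z_{j'}=[j=j']$. The layer after it has $Tq$ units, indexed by $0\leq t'<T$ and $1\leq v\leq q$, with
\[
A=-\dist(t,t'),\qquad\ell=\sum_{j'}\theta_v(p^{t'R+j'})\,z_{j'} .
\]
Here $\dist(t,t')$ is the Hamming distance of the binary representations, and terms with $t'R+j'\geq2^r$ are omitted. Both layers also carry copies of $u$ and $t$. In the second layer, the units with $t'\neq t$ are off and those with $t'=t$ are coins with logits $\theta_v(p^u)$. Give the unit $(t',v)$ the label $v$ and order the units lexicographically. By Lemma~\ref{lem:last}, the output layer can produce the last $\beta$ bits with distribution $p^u$. It copies the other bits from $u$.

Finally $2^rq=2^n-2^{n-\beta}\leq D$, so $R+Tq\leq R+D/R+q\leq2\sqrt D+O(B)$. Lemma~\ref{lem:exact} completes the proof.
\end{proof}

\subsection{Analysis for Finite Weights and Biases}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
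We may assume $\epsilon\leq1/2$, as otherwise $\Delta^\epsilon_{d,s}$ is empty. Every threshold $[f\geq0]$ in the scheme of Theorem~\ref{thm:main} has $|f|=O(w^3)$ on the whole cube. Indeed, in the first layer of each division, $u<2^g\leq w^3$, the index registers hold numbers less than $2w$, and $m,T\leq w$. All other thresholds have $|f|=O(w)$. By \eqref{eq:mask}, the integer affine functions of the limit units have coefficients $O(w^4)$.

On $\Delta^{\epsilon/2}_{d,s}$, the coefficients \eqref{eq:logits} have absolute value at most $\log(2/\epsilon)$. Thus Lemma~\ref{lem:exact} applies with $\Lambda=(w+1)\log(2/\epsilon)$ and $U\leq(L+1)w$. Then $\lambda=O(w\log(L/\epsilon))$, and the claim follows.
\end{proof}

\section{Lower Bounds for Shallow and Deep Networks}
\label{sec:lower}

\subsection*{Parameter Counting Lower Bounds}

The kernel of a network is a rational function of the exponentials of its parameters. Semialgebraic maps do not increase dimension, and a semialgebraic set has the same dimension as its closure \citep[Section~2.8]{BCR}. Hence the closure of a model with $k$ parameters has dimension at most $k$. In particular, a universal approximator has at least $D$ parameters, which is Theorem~21 of \citet{MM}.

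The network of Theorem~\ref{thm:main} has at most $(L+1)w(w+1)$ parameters, which gives the lower bound stated there. For Theorem~\ref{thm:units}, let $V$ be the number of all units, including inputs and outputs. The connections form a bipartite graph between even and odd layers, so there are at most $V^2/4+V$ parameters. Hence $V\geq2\sqrt D-2$, as claimed.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:shallow}]
The network has $m(d+s+1)+s$ parameters, which gives the second term. For the first, let $\mathcal P$ be the polytope of kernels whose rows are supported on strings of even parity. It has dimension $2^d(2^{s-1}-1)$. By universality and compactness, each $P\in\mathcal P$ is a matrix product $KR$ with $K\in\overline{F_{d,m}}$ and $R\in\overline{F_{m,s}}$.

Each row of $R$ is a product distribution, so its support is a face. If $K(h|x)>0$ for some $x$, the support of row $h$ contains only even strings and is therefore a single vertex. The other rows can be replaced by point masses without changing $KR$. So $R$ can be taken from the finite set of deterministic kernels, and $\mathcal P$ is covered by finitely many linear images of $\overline{F_{d,m}}$. It follows that $2^d(2^{s-1}-1)\leq m(d+1)$.
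\end{proof}

\subsection*{Minimum Width}

We use a matrix that has only trivial factorizations. Such \emph{prime} matrices, and conditions on the support that produce them, are known from \citet{RS} and \citet{dCG}. We include the short verification for the one that we need.

\begin{proposition}\label{prop:prime}
Let $d=s\geq2$. The kernels of all networks with hidden layers of width at most $d$, taken over all depths together, are not dense in $\Delta_{d,d}$. Hence the minimum width of a universal approximator is exactly $d+1$.
\end{proposition}

\begin{proof}
Number the states $0,\dots,N-1$, where $N=2^d\geq4$. Let row $0$ of $P$ be uniform on $\{1,\dots,N-1\}$, and let row $i\geq1$ be uniform on $\{0,i\}$.

We first show that if $P=HR$ with $N\times N$ stochastic matrices, then $H$ or $R$ is a permutation matrix. The support of $P$ is the union of the $N$ rectangles $\supp(H_{\cdot h})\times\supp(R_{h\cdot})$. Since $P$ has no positive $2\times2$ submatrix, each rectangle lies in a line, that is, in a row or a column. Choose one such line for each rectangle. These lines cover the support.

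If row $0$ is not chosen, then columns $1,\dots,N-1$ are, and the one remaining line must be column $0$. Symmetrically, if column $0$ is not chosen, the lines are the $N$ rows. Row $0$ and column $0$ cannot both be chosen, because the entries $(i,i)$, $i\geq1$, need $N-1$ further lines. So the rectangles lie either in $N$ distinct rows or in $N$ distinct columns, and they are nonempty because $P$ has no zero line. In the first case $H$ is a permutation matrix, and in the second case $R$ is.

Let $\mathcal S$ be the set of permutation matrices and $\mathcal S'=\{P\Pi:\Pi\in\mathcal S\}$. These are disjoint finite sets, and we have shown that $P=HR$ implies $H\in\mathcal S\cup\mathcal S'$.

Suppose that the kernels of a sequence of networks of width at most $d$ converge to $P$. After padding narrower layers with constant bits, each kernel is a product $K_1\cdots K_r$ of $N\times N$ stochastic matrices whose rows are product distributions. The length $r$ may vary. Put $H_t=K_1\cdots K_t$, with $H_0$ the identity. Along the sequence, the largest distance of any $H_t$ from $\mathcal S\cup\mathcal S'$ tends to zero. Otherwise, a convergent subsequence of the pairs $(H_t,K_{t+1}\cdots K_r)$ would give a factorization $P=HR$ with $H\notin\mathcal S\cup\mathcal S'$.

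Since $H_0\in\mathcal S$ and $H_r\to P\in\mathcal S'$, each sufficiently late network has an index $t$ with $H_{t-1}$ close to $\mathcal S$ and $H_t$ close to $\mathcal S'$. Passing to a subsequence in $H_{t-1}K_t=H_t$ gives $\Pi K=P\Pi'$, where $\Pi,\Pi'\in\mathcal S$ and the rows of $K$ are product distributions. Then a row of $K$ has support of size $2^d-1$. This is impossible, because the size of a face is a power of two.
\end{proof}

For unequal $d$ and $s$ we have the following bound.

\begin{proposition}\label{prop:first}
If $s\geq2$ or $d\geq7$, the first hidden layer of a universal approximator has at least $d$ units.
\end{proposition}

\begin{proof}
If it has $m\leq d-1$ units, the model lies in $\{KR:K\in F_{d,m},\ R\in\Delta_{m,s}\}$. This set has dimension at most $m(d+1)+2^m(2^s-1)\leq d^2-1+D/2$. Under the hypothesis, $d^2-1<2^{d-1}(2^s-1)=D/2$.
\end{proof}

\citet[Proposition~23]{MM} show that the last hidden layer has at least $s$ units if $s>d\geq1$. For all $d\geq1$ and $s\geq2$, the minimum width is therefore $\max\{d,s\}$ or $\max\{d,s\}+1$.

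\section{Conclusion}
\label{sec:conclusion}

Once the hidden layers are one unit wider than both the input and the output, parameter counting determines the depth needed for universal approximation, up to a factor $1+o(1)$ and an additive constant. It also determines the minimal number of units asymptotically. Depth yields an almost quadratic saving in units over a single hidden layer. At this level of precision, exact representation of all positive kernels costs no more than approximation.

\subsection*{Open Problems}

\begin{itemize}
\item For which $d\neq s$ with $d\geq1$ is width $\max\{d,s\}$ sufficient?
\item Our depth bound is asymptotic, and its constants are large. For $w<256$ the proof only supplies $2^{d+s+1}$ layers. What are the minimal depths for small $d$ and $s$?
\item What is the least number of hidden layers with which $O(\sqrt D)$ units suffice for all $d$ and $s$?
\item What is the leading constant in Theorem~\ref{thm:shallow}?
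\end{itemize}

\end{document}
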